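# Tight Depth Bounds for Non-Blocking Interpolation Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The known bounds for the non-blocking interpolation search tree (C-IST) of Brown, Prokopec and Alistarh contain an additive term $p$, the number of threads. We determine how much of this term a typical search pays, measured in nodes visited. We study the published pseudocode, with exact counters and rebuild threshold $1/4$, on $n\ge p$ keys.

We first allow arbitrary keys and schedules. The largest possible average depth is $\Theta(\log\log n+p/5^r)$, where $r$ is the least integer with $\binom{p+r}{r}\ge n$. Doubly-logarithmic average depth therefore needs no assumption on the keys up to about $2^{\sqrt{\log 5\cdot\log n}}$ threads, and the constant in this exponent is sharp.

We then consider independent, identically distributed keys, with deletions that do not depend on key values and do not overtake the matching insertions. Against a scheduler that knows all the keys, the worst expected depth is $\log\log n+\Theta(p^2/n)$, up to an additive constant.

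Finally, we give a lock-free variant whose average depth is $O(\log\log n)$ for all keys, all schedules and any number of threads.

## 1 Introduction

The C-IST [1] keeps itself balanced by counting the updates in each subtree and rebuilding subtrees that have changed too much. An update changes the tree before it reports to the counters, so slow threads can hide imbalance. For this reason, the analysis of Prokopec, Brown and Alistarh [2] adds $p$ to the sequential bounds. It gives height $O(\log n+p)$ in the worst case, and expected path length $O(\log\log n+p)$ for random keys under an oblivious scheduler.

It is easy for $p$ threads to lengthen one path by $p$. We ask whether they can lengthen a *typical* path. The question concerns the average key depth, which is also the quantity measured in the experiments of [2].

One might expect $p$ threads to push at most $p$ keys down by $p$ levels, adding $p^2/n$ to the average. This turns out to be right for random keys and wrong in general. A single stalled rebuild can keep a badly shaped subtree in place while all the other threads that shaped it leave, and such rebuilds can be nested.

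After recalling the algorithm in Section 2 and describing its reachable states in Section 3, we prove the following for $p\le n$, exact counters and threshold $1/4$. Logarithms are to base 2.

- For arbitrary updates and schedules, the worst average depth is $\Theta(\log\log n+p/5^r)$, with $r$ as in the abstract (Section 4). It is $O(\log\log n)$ when $\log(p+1)\le\sqrt{\log5\cdot\log n}$. It is $\Theta(p)$ when $p\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. The lower bound holds in a state where at most two operations are still in progress.
- For random workloads, in which deletions ignore key values and follow their insertions, the worst scheduler makes the expected depth $\log\log n+\Theta(p^2/n)\pm O(1)$ (Section 5). If $p\le n/20$, and the overlaps between operations are short or independent of the keys, the term $p^2/n$ disappears.
- If updates count *before* they modify the tree, and each rebuild carries the update that triggered it, then the algorithm stays linearizable and lock-free, and its depth bounds no longer depend on $p$ (Section 6). Here $p$ is unrestricted.

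Our bounds count nodes visited. They do not include the search within a node, which does depend on the key distribution. Section 7 discusses related work, and Section 8 concludes.

## 2 Non-Blocking Interpolation Search Tree

### 2.1 Data Types

A leaf is either `Empty` or a `Single` node with one real key. An inner node $v$ covers an interval $I(v)$, which its immutable separators divide into half-open intervals, one per child. It stores its initial number of keys $m(v)$, a counter that starts at zero, and a status that records whether it is *frozen*. The root hangs from a sentinel that is never frozen or rebuilt.

A `Rebuild` node may be placed between an inner node and its parent. The words *parent* and *child* skip over `Rebuild` nodes.

The *ideal tree* on at most one key is a leaf. On $m\ge2$ keys, it is an inner node with $\max(2,\lfloor\sqrt m\rfloor)$ ideal subtrees, among which the keys are divided as evenly as possible. Each separator is the least key of the subtree to its right. Each subtree receives between $\lfloor\sqrt m\rfloor$ and $2\sqrt m$ keys.

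### 2.2 Updates and Partial Rebuilding

Child pointers are changed by `DCSS`, which we treat as atomic. It succeeds exactly when the pointer has the expected value and the node that holds the pointer is not frozen. Figure 1 restates the code of [2].

```
update(key)
 U1  Walk from the sentinel towards key, recording the inner nodes
     below it. At a Rebuild node, call helpRebuild and start again.
 U2  Replace the leaf by DCSS. If the leaf has changed, resume the
     walk at its parent. If the parent is frozen, start again.
 U3  Increment the counter of every recorded node.
 U4  Read these counters from the top down. Let v be the first node
     whose counter is at least m(v)/4. If there is none, return.
 U5  Try once, by DCSS, to place a new Rebuild node above v.
     If this succeeds, call helpRebuild. Return.

helpRebuild(the Rebuild node above v)
 H1  Freeze all inner nodes in the subtree of v, from the top down.
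 H2  Build the ideal tree on the keys of that subtree.
 H3  Try once, by DCSS, to replace the Rebuild node by the new tree.
```
**Figure 1.** Update and rebuild operations.

In U2, an insertion of a new key turns an `Empty` leaf into a `Single` leaf, or a `Single` leaf into the ideal tree on two keys. A deletion turns a `Single` leaf into an `Empty` leaf. A deletion that does not find its key returns. A lookup walks to a leaf and passes through `Rebuild` nodes without helping. It makes no difference below whether H1 and H2 are performed collaboratively.

We use four facts, which follow from the code and the safety proof in [2, Section 3].

- **(F1)** The reachable nodes form a search tree for the current set. Only U2 changes this set.
- **(F2)** The parent and interval of an inner node never change. An inner node is frozen before it becomes unreachable, and it never becomes reachable again.
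- **(F3)** An inner node $v$ is *born*, meaning that it becomes reachable, no earlier than its parent. At that moment it is the root of the ideal tree on the $m(v)$ keys then stored in $I(v)$.
- **(F4)** A pointer to an inner node is changed only by U5. A `Rebuild` node is removed only by H3, which also unlinks the subtree below it. Hence every reachable frozen node lies below a `Rebuild` node.

### 2.3 Depth

Executions start from the empty tree and have $p$ threads, so at most $p$ operations are in progress at any time.

The *depth* of a point $x$ is the number of inner nodes, excluding the sentinel, on the path to the leaf that covers $x$. Counting `Rebuild` nodes would at most double it. The *average depth* is the mean depth of the stored keys, or zero if there are none. The *height* of a node is the largest number of inner nodes on a downward path that starts at it.

## 3 Structure of Reachable States

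Fix a finite execution, and let $T$ be a time after its last step. In this section and in Section 4.1, all nodes belong to the final tree.

**Definition 3.1 (Seal time).** The *seal time* $\theta(v)$ of an inner node $v$ is the first time at which a `Rebuild` node was placed directly above $v$ or above an ancestor of $v$. If this never happened, or if $v$ is the sentinel, then $\theta(v)=T$.

**Definition 3.2 (Late update).** An *update below $v$* is one that took effect on a key in $I(v)$ after the birth of $v$. It is *early at $v$* if it has incremented the counter of $v$ and that increment produced a value below $m(v)/4$. Otherwise it is *late at $v$*. We write $\lambda(v)$ for the number of late updates at $v$.

**Lemma 3.3 (Late updates).** *Every update that is late at $v$ is in progress at time $\theta(v)$. In particular, $\lambda(v)\le p$.*

*Proof.* By (F1) and (F2), the successful walk of the update recorded $v$ and all its ancestors. It reached each of them without meeting a `Rebuild` node. By (F4), a `Rebuild` node placed above one of these nodes stays there until $T$. So the update was invoked before $\theta(v)$.

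If it has not returned, we are done. Otherwise its increment at $v$ produced a value of at least $m(v)/4$, so it executed U5 on some $w$ that is $v$ or an ancestor of $v$. That `DCSS` succeeded, or found the pointer to $w$ changed, or found the parent of $w$ frozen. In all three cases, (F4) shows that $v$ was sealed no later than this step. ∎

Let $s(v)$ be the number of keys below a node $v$ at time $T$. For an inner node $v$, let $u(v)$ be the number of updates below it, and let $i(v)$ be the number of those that added a key.

**Lemma 3.4 (Sizes).** *The following hold for every inner node $v$, where we omit the argument $v$.*

1. *$u\le m/4+\lambda$, $\;m\le\frac43(s+\lambda)$, and $i\le(s+4\lambda)/5$.*
2. *Every child $c$ satisfies $s(c)\le2\sqrt m+i_c$, where the numbers $i_c\ge0$ sum to $i$.*
3. *The height of $v$ is at most the number of distinct keys stored in $I(v)$ at some time since its birth. This number is at most $3(s+\lambda)$.*

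*Proof.* (1) Fewer than $m/4$ updates are early, which gives the first bound. If $d$ updates removed a key, then $s=m+i-d$ and $i+d\le m/4+\lambda$. Hence $m\le s+m/4+\lambda$, and $s\ge4(i+d-\lambda)+i-d\ge5i-4\lambda$.

(2) Let $i_c$ count the keys added to the interval of $c$ since the birth of $v$, and apply (F3).

(3) Pick one separator from each inner node $w$ on a downward path from $v$. By (F3), it was a stored key at the birth of $w$, which is no earlier than that of $v$. It lies in the interior of $I(w)$, but not in the interior of any child's interval. The chosen keys are therefore distinct. Finally, $m+i\le3(s+\lambda)$ by (1). ∎

**Definition 3.5 (Stale node).** An inner node $v$ is *stale* if $s(v)\le16\lambda(v)$.

By Lemmas 3.3 and 3.4, a stale node has height at most $51p$. If $v$ is not stale, Lemma 3.4 gives, for every child $c$,

$$
i(v)\le s(v)/4,\qquad s(c)\le3\sqrt{s(v)}+i_c. \tag{1}
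$$

This recovers the height bound of [2].

**Corollary 3.6 (Height).** *A tree with $n$ keys has height $O(p+\log(n+2))$. If no node is stale, its height is $O(\log(n+2))$.*

*Proof.* Let $v$ be an inner node that is not stale. If $s(v)\ge144$, then (1) gives $s(c)\le s(v)/2$ for each child $c$. Otherwise $v$ has height $O(1)$ by Lemma 3.4(3). ∎

Late updates at nodes with different seal times need not overlap. To bound their total number, we count seal times.

**Definition 3.7 (Gate).** An inner node is a *gate* if its seal time is smaller than that of its parent. The *rank* of a node is the number of gates among the node and its ancestors. The *gate tree* has the sentinel as its root. In it, the parent $g^{\uparrow}$ of a gate $g$ is the nearest gate strictly above $g$, or the sentinel if there is none.

**Lemma 3.8 (Gate count).** *Every node of the gate tree has at most $p$ children. At most $\binom{p+j}{j}$ of its nodes, including the sentinel, have rank at most $j$.*

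*Proof.* Call a gate $g$ *active* during $[\theta(g),\theta(g^{\uparrow})]$. At time $\theta(g)$, some operation placed a `Rebuild` node directly above $g$, and that node is still there at time $T$. If the operation has returned, its step H3 failed, so the parent of $g$ was frozen and had already been sealed. The parent's seal time is $\theta(g^{\uparrow})$. The operation is therefore in progress whenever $g$ is active.

An operation places at most one `Rebuild` node, so at most $p$ gates are active at any time. The children of $g$ in the gate tree are all active at $\theta(g)$, which proves the first claim.

We next prove the following by induction on $j$. If at most $a\ge1$ gates of the gate subtree rooted at $g$ are ever active together, then this subtree has at most $\binom{a+j-1}{j}$ nodes exactly $j$ levels below $g$. The case $j=0$ is trivial.

Let $g_1,\dots,g_d$ be the children of $g$. Let $a_k\ge1$ be the largest number of simultaneously active gates in the subtree of $g_k$, attained at time $t_k\le\theta(g)$. Order the children so that $t_1\le\dots\le t_d$.

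For any gate $h$ in the subtree of $g_k$, the active intervals on the path from $h$ up to $g_k$ cover $[\theta(h),\theta(g)]$. So this subtree has an active gate throughout $[t_k,\theta(g)]$. Counting the active gates at time $t_k$ now gives $a_k+(k-1)\le a$. By induction, the number of nodes $j$ levels below $g$ is at most

$$
\sum_{b=1}^{a}\binom{b+j-2}{j-1}=\binom{a+j-1}{j}.
$$

Apply this to the sentinel with $a=p$, and sum over the levels $0,\dots,j$. ∎

## 4 Complexity Analysis for Arbitrary Keys

**Theorem 4.1 (Average depth).** *Let $n\ge4$ and $1\le p\le n$, and let $r$ be the least integer with $\binom{p+r}{r}\ge n$. Over all $p$-thread executions of Figure 1 that end with $n$ stored keys, the maximum average depth is*

$$
\Theta\!\left(\log\log n+\frac{p}{5^{r}}\right).
$$

*The lower bound uses only insertions, and at most two of them are in progress at the end.*

The binomial coefficient comes from Lemma 3.8: affecting a large part of the tree takes about $r$ levels of gates. The number 5 comes from Lemma 3.4: apart from late updates, at most a fifth of the keys below a node are newer than the node.

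### 4.1 Upper Bound

Let $Z$ be the number of stored keys that lie below a stale node.

**Lemma 4.2 (Shallow part).** *The average depth is at most $2\log\log n+O(1)+51pZ/n$.*

*Proof.* Choose a stored key uniformly at random. Follow its path to the first node that is a leaf, is stale, or has at most 72 keys. The rest of the path has at most $51p$ inner nodes if that node is stale, and $O(1)$ otherwise.

Suppose the walk is at a node $v$ where it does not stop. Call a child $c$ *small* if $s(c)\le6\sqrt{s(v)}$. By (1), every other child has $s(c)\le2i_c$, so the other children together hold at most $2i(v)\le s(v)/2$ keys. The walk thus moves to a small child with conditional probability at least $1/2$.

Such a move gives $s(c)/36\le\sqrt{s(v)/36}$, and no move increases $s$. There are therefore at most $\lceil\log\log n\rceil$ such moves, and the expected number of all moves is at most twice that. ∎

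**Lemma 4.3 (Stale keys).** *$Z=O(n/5^r+n/p)$.*

*Proof.* Let $j$ be the largest non-negative integer with $\binom{p+j}{j}\le n/p^4$, or $-1$ if there is none. We claim that

$$
Z\le n/5^{j}+24n/p. \tag{2}
$$

This is trivial for $j=-1$, so assume $j\ge0$.

Consider the stale nodes that have no stale proper ancestor. Their intervals are disjoint, so their late updates are distinct operations. Group these nodes by the nearest gate at or above them, using the sentinel if there is none. Nodes in one group have the same seal time. By Lemma 3.3, a group has at most $p$ late updates, and hence at most $16p$ keys. By Lemma 3.8, the groups of rank at most $j$ hold at most $16p\cdot n/p^4\le16n/p$ keys.

All other keys counted by $Z$ lie below gates of rank $j+1$. Let $G_k$ be the number of gates of rank $k$, and let $Y_k\le n$ be the number of keys below them. For a gate $g$, the gates of the next rank below $g$ lie in at most $p$ of its child subtrees. By Lemma 3.4, these subtrees hold at most

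$$
i(g)+2p\sqrt{m(g)}\le\frac{s(g)}5+p+3p\sqrt{s(g)+p}
$$

keys. For $1\le k\le j$ we have $G_k\le n/p^4$. Summing over the gates of rank $k$ and applying the Cauchy–Schwarz inequality gives

$$
Y_{k+1}\le\frac{Y_k}{5}+pG_k+3p\sqrt{G_k(n+pG_k)}\le\frac{Y_k}{5}+\frac{6n}{p}.
$$

Hence $Y_{j+1}\le n/5^j+8n/p$, and (2) follows.

If $j+9>\sqrt p$, then $5^{-j}=O(1/p)$ and we are done. Otherwise, each of the eight factors $(p+a)/a$ with $j+2\le a\le j+9$ is at least $\sqrt p$. Then

$$
\binom{p+j+9}{j+9}\ge p^4\binom{p+j+1}{j+1}>n,
$$

so $r\le j+9$, and the lemma follows from (2). ∎

### 4.2 Lower Bound

An operation runs *solo* if it runs from start to finish while no other thread moves. A thread is *parked above $v$* if it has placed a `Rebuild` node above $v$ and finished H1 and H2, but has not executed H3. An inner node is *fresh* if its subtree is as it was at birth, no operation is inside it, and no `Rebuild` node is above it.

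**Lemma 4.4 (Minimum depth).** *After $n\ge4$ solo insertions of distinct keys into the empty tree, every leaf has depth at least $\log\log n-O(1)$.*

*Proof.* Lemma 3.4(1) with $p=1$ gives $m(\mathrm{root})=n-i(\mathrm{root})\ge4(n-1)/5$. There are no deletions, so each child interval of an inner node $v$ always holds at least $\lfloor\sqrt{m(v)}\rfloor$ keys. Thus if $m(v)\ge2^{2^h}$ with $h\ge1$, every child $c$ is an inner node with $m(c)\ge2^{2^{h-1}}$. ∎

**Lemma 4.5 (Fresh root).** *For every $m\ge2$, two threads can insert any sequence of $m$ distinct keys so that all operations return and the root is fresh.*

*Proof.* For $m=2$, run both insertions solo. The function $f(x)=x+\lceil x/4\rceil$ has $f(2)=3$ and increases in steps of 1 or 2. So for $m\ge3$ there is an $m'$ with $2\le m'<m$ and $f(m')\in\{m-1,m\}$.

By induction, create a fresh root with $m'$ keys. Then run $\lceil m'/4\rceil$ solo insertions. The last one rebuilds the root. If $f(m')=m-1$, let the second thread perform U1 and U2 of one extra insertion just before the last one, and finish it afterwards. It increments only unlinked nodes, and its step U5 fails. ∎

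The next lemma builds a long path and releases all but one of the threads that built it.

**Lemma 4.6 (Chain).** *Suppose that $\ell\ge2$ threads are idle and that some `Single` leaf has no `Rebuild` node above it. These threads can insert $\ell$ keys into the interval of the leaf so that:*

- *the $j$-th new key has depth at least $j$;*
- *all $\ell$ operations complete U3;*
- *one thread is parked above a node on this path whose counter has reached its threshold, and the others return.*

*Proof.* Choose $\ell$ increasing keys in the interval, all larger than the key of the leaf. Run the insertions in this order, each through U2. Each one after the first splits the leaf of the previous key, so they create a path of $\ell$ inner nodes. Then let all of them perform U3.

The first new inner node has initial size 2 and a positive counter. So the last insertion finds some node $z$ in U4. Its step U5 succeeds by (F4), and we park it.

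The other recorded paths are prefixes of its path. Each of the other insertions therefore finds no node in U4, or finds $z$ and fails in U5. It then returns. ∎

We call the keys inserted by Lemma 4.6 *chain keys*. For the next lemma, assume that $p$ exceeds a large absolute constant and that $5^r\le p$. Set

$$
\ell=\lfloor p/2\rfloor,\qquad q=\lfloor p/(100r)\rfloor .
$$

Since $1\le r\le\log_5p$ and $p$ is large,

$$
n\le\binom{p+r}{r}\le\Big(\frac{3p}{r}\Big)^r\le\Big(5^4\cdot\frac q2\Big)^r\le p^4\Big(\frac q2\Big)^r\le\Big(\frac q2\Big)^{r+5}. \tag{3}
$$

**Lemma 4.7 (Nesting).** *Let $v$ be a fresh node with $m\ge8\ell$ keys, and let $L$ be an integer with $m\le(q/2)^L$. Suppose that $\lceil m/4\rceil$ more increments would leave every proper ancestor of $v$ below its threshold. Then $Lq+\ell+1$ threads can perform exactly $\lceil m/4\rceil$ insertions below $v$ so that all of them complete U3, one thread is parked above $v$, and all the others return. Afterwards, the subtree of $v$ contains intact chains of length $\ell$ with a total of at least*

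$$
\frac m{16}\Big(\frac{1-8/q}{5}\Big)^{L}
$$

*chain keys.*

*Proof.* We use induction on $m$, and note that $L\ge1$. In a first stage we make fewer than $m/4$ insertions, so neither $v$ nor any ancestor reaches its threshold. This stage ends with fewer than $q$ parked threads, and it leaves some child of $v$ untouched.

*First stage when $m<8\ell q$.* Let $k=\lfloor m/(8\ell)\rfloor$, so that $1\le k<q\le\ell$. Since $m\ge8\ell k\ge(k+1)^2$, the node $v$ has more than $k$ children. Apply Lemma 4.6 in $k$ different children, one after another. This inserts $k\ell$ chain keys, where $m/16\le k\ell\le m/8$. It parks $k$ threads, each above a proper descendant of $v$.

*First stage when $m\ge8\ell q$.* Let $M=m/q\ge8\ell$. Since $m\ge4q^2$, the node $v$ has at least $2q$ children. Each is a fresh inner node with at most $2\sqrt m\le M$ keys.

We *treat* a child as follows. Solo insertions into its interval rebuild it repeatedly, taking its size from $x$ to $x+\lceil x/4\rceil$. Stop when it is first fresh with $m'\ge M$ keys. Then

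$$
m'\le\tfrac54M+1\le2m/q\le(q/2)^{L-1}.
$$

Now apply the induction hypothesis to it, with $L-1$ in place of $L$. In total, the treatment uses at least $M/4$ and at most $\frac54m'\le2M$ insertions, and it leaves one parked thread.

Treat one child after another, as long as the number of insertions made so far is below $m/4-2M$. The total stays below $m/4$, so the condition on ancestors holds in every recursive call. Fewer than $q$ children are treated. When we stop, at least $\frac m4(1-8/q)$ insertions have been made, and therefore

$$
\sum m'\ge\frac m5\Big(1-\frac8q\Big).
$$

The induction hypothesis now gives the claimed number of chain keys. At most $q+(L-1)q+\ell+1$ threads are in use at any time.

*Second stage.* Run solo insertions in the untouched child until $\lceil m/4\rceil-1$ insertions have been made below $v$. They rebuild nothing outside that child. Run one more insertion there. It selects $v$ in U4, and we park it above $v$.

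Its step H1 has frozen the subtree of $v$. Now resume the threads that were parked in the first stage. Each fails in H3, because the node that holds its `Rebuild` node is frozen. Each then returns without changing the tree. ∎

*Proof of Theorem 4.1.* The upper bound follows from Lemmas 4.2 and 4.3.

Lemma 4.4 gives the lower bound $\Omega(\log\log n)$. It remains to obtain $\Omega(p/5^r)$, and for this we may assume that $p$ is large and $5^r\le p$.

If $n<6p$, run $n-p+1$ solo insertions, and add a chain of length $p-1$ by Lemma 4.6. The average depth is $\Omega(p^2/n)=\Omega(p)$.

Otherwise, choose $m$ with $m+\lceil m/4\rceil\in\{n-1,n\}$. Then $m\ge\frac45(n-2)\ge8\ell$. Create a fresh root with $m$ keys by Lemma 4.5. Apply Lemma 4.7 to it with $L=r+5$, which (3) permits. If one key is missing, run one extra insertion through U2 in the untouched child, just before the last insertion, and leave it there.

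This uses at most $(r+5)q+\ell+2\le p$ threads. Since $(1-8/q)^{r+5}\ge1/2$, the tree has $\Omega(n/5^r)$ chain keys. Their mean depth is at least $\ell/2$. ∎

**Corollary 4.8 (Threshold).** *The maximum average depth in Theorem 4.1 is:*

1. *$\Theta(\log\log n)$ if $\log(p+1)\le\sqrt{\log5\cdot\log n}$;*
2. *$p^{\,1-(\log5)/c^2+o(1)}$ if $p=\lceil2^{c\sqrt{\log n}}\rceil$ for a fixed $c>\sqrt{\log5}$;*
3. *$\Theta(p)$ if $n^{\varepsilon}\le p\le n$ for a fixed $\varepsilon>0$, with constants that depend on $\varepsilon$.*

*Proof.* Use $(p/j)^j\le\binom{p+j}{j}\le(p+1)^j$. In the first case, $r\ge\log n/\log(p+1)$, so $5^r\ge p$. In the second, $r=(1+o(1))\log n/\log p=(1+o(1))(\log p)/c^2$. In the third, $r$ is bounded. ∎

## 5 Complexity Analysis for Random Keys

The construction above chooses its keys carefully. We now take that choice away from the adversary, but leave it in control of the schedule.

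**Definition 5.1 (Random workload).** Fix a sequence of $t$ updates, each of which is an insertion or the deletion of the key of a specified earlier insertion. No key is deleted twice. The inserted keys are drawn independently from an arbitrary density $\mu$. Let $S$ be the set that remains when the sequence is run sequentially, and let $n=|S|\ge4$.

A *schedule* invokes the updates in order, with at most $p$ in progress, and stops at any moment after the last invocation. A deletion takes no step until the insertion of its key has taken effect. Apart from this, the schedule may depend on all the keys, including future ones.

Uniformly random deletions, as in [2, 3], are covered by conditioning on which insertion each deletion undoes.

A scheduler is *blind* if the set of indices of the updates in progress at each invocation is independent of the key values. It is *prompt* if each update $j$ returns before update $j+\lfloor n/10\rfloor$ is invoked.

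**Theorem 5.2 (Random keys).** *Consider a random workload with $p\le n$. Let $D$ be either the average depth of the final tree, or the depth of an independent query drawn from $\mu$.*

1. *Under every scheduler, $\mathbb E D\le\log\log n+O(1+p^2/n)$.*
2. *For the workload of $n$ insertions, some scheduler achieves $\mathbb E D\ge\log\log n-O(1)+\Omega(p^2/n)$. It only compares the keys of updates already invoked.*
3. *If $p\le n/20$ and the scheduler is blind or prompt, then $\mathbb E D\le\log\log n+O(1)$.*

*The constants do not depend on $\mu$.*

The shape of the tree depends only on the schedule and on the order of the keys. Applying the distribution function of $\mu$, we may therefore take the keys to be uniform on $[0,1]$.

The idea of the proof is that, throughout the life of the current root, the stored set lies between two random samples of comparable size, with at most $p$ exceptions. We first record a property of such samples.

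**Lemma 5.3 (Local regularity).** *Let $n\ge12$. Let $B$ consist of at most $2n$ independent uniform points of $[0,1]$, and let $A$ consist of at least $n/3$ of them, chosen by index. Define*

$$
\nu(I)=|B\cap I|+n\cdot\operatorname{length}(I\cap[0,1]),\qquad
\rho(x)=\sup_{I\ni x}\big(\nu(I)-64|A\cap I|\big)^+,
$$

*where $I$ ranges over intervals. Then $\mathbb E\rho(x)=O(1)$, both when $x\in[0,1]$ is fixed and when $x$ is the point of $B$ with a given index.*

*Proof.* Condition on $x$. The other points remain independent, and at least $n/4$ of them belong to $A$. Split $I\cap[0,1]$ into $\{x\}$ and its left and right parts. The point $x$ contributes at most 1, and by symmetry it suffices to treat the right part.

Suppose its length lies in $[k/n,(k+1)/n)$ for an integer $k\ge0$, so that $x+k/n\le1$. Let

$$
X_k=|B\cap(x,x+(k+1)/n)|,\qquad X'_k=|A\cap(x,x+k/n)|.
$$

The right part contributes at most $W_k=(X_k+k+1-64X'_k)^+$. We have $\mathbb EW_0=O(1)$.

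For $k\ge1$, the binomial variables satisfy $\mathbb EX_k\le4k$ and $\mathbb EX'_k\ge k/4$. Moreover, $W_k=0$ unless $X_k>6k$ or $X'_k<k/8$. Each of these events has probability $e^{-\Omega(k)}$ by the Chernoff bounds. Since $\mathbb EX_k^2=O(k^2)$, the Cauchy–Schwarz inequality gives $\mathbb EW_k=O(k)e^{-\Omega(k)}$. The sum over $k$ is $O(1)$. ∎

*Proof of Theorem 5.2.* We prove parts 1 and 3 together, and may assume that $n$ is large. The final stored set differs from $S$ in at most $p$ keys. If $p>n/20$, part 1 follows from Corollary 3.6. So let $p\le n/20$.

*The root is young.* Let $t_0=t-\lfloor n/2\rfloor$, and let $\tau$ be the time at which update $t_0$ is invoked. At least $\lfloor n/2\rfloor-p$ updates take effect after $\tau$. On the other hand, Lemma 3.4(1) gives

$$
u(\mathrm{root})\le\frac{n+2p}{3}+p<\lfloor n/2\rfloor-p .
$$

So the root of the final tree was born after $\tau$. By (F3), so was every other inner node.

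*The two samples.* Let $P$ be the set of updates in progress at $\tau$. Define a set $F$ of updates as follows:

- for part 1, $F=\emptyset$;
- for a blind scheduler, $F=P$;
- for a prompt scheduler, $F$ consists of the last $\lfloor n/10\rfloor$ updates up to and including $t_0$.

In each case $F$ is independent of the key values, and we condition on it.

Let $K$ be the set of keys of the updates in $F\cup\{t_0+1,\dots,t\}$, so that $|K|\le0.6n$. Then $A=S\setminus K$ and $B=S\cup K$ satisfy the hypotheses of Lemma 5.3. Let $E$ be the set of keys of the updates in $P\setminus F$. We have $|E|\le\sigma$, where $\sigma=p$ in part 1 and $\sigma=0$ in part 3.

All updates on keys outside $K\cup E$ have returned by time $\tau$. Hence, at every moment from $\tau$ on,

$$
A\setminus E\ \subseteq\ \text{stored set}\ \subseteq\ B\cup E. \tag{4}
$$

*One path.* For an inner node $v$, let $e(v)=|E\cap I(v)|$ and $b(v)=\nu(I(v))+e(v)$. By (4) and Lemma 3.4(3), both $m(v)$ and the height of $v$ are at most $b(v)$. Also $b(\mathrm{root})\le4n$.

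Let $c$ be an inner child of $v$, and let $x\in I(c)\cap[0,1]$. At the birth of $v$, the interval $I(c)$ held at most $2\sqrt{b(v)}$ keys. By (4), $|A\cap I(c)|\le2\sqrt{b(v)}+e(c)$, and so

$$
b(c)\le128\sqrt{b(v)}+65e(c)+\rho(x).
$$

Call $c$ *crowded* if $b(c)\le260e(c)$. If $c$ is not crowded and $b(c)>4\rho(x)$, then $b(c)\le256\sqrt{b(v)}$. Equivalently, $b(c)/2^{16}\le\sqrt{b(v)/2^{16}}$.

Within $\lceil\log\log n\rceil$ steps, the path of $x$ thus reaches a leaf, a crowded node, or a node with $b\le\max(2^{17},4\rho(x))$. Let $C$ be the union of the intervals of the crowded nodes. Then

$$
\operatorname{depth}(x)\le\log\log n+O(1)+4\rho(x)+260\sigma\cdot\mathbf 1[x\in C]. \tag{5}
$$

*Averaging.* The highest crowded nodes have disjoint intervals, so $\nu(C)\le260\sigma$. Thus $C\cap[0,1]$ has length at most $260\sigma/n$, and $C$ contains at most $260\sigma$ points of $B$.

For an independent query, integrate (5) over $x$ and apply Lemma 5.3. For the average depth, sum (5) over the stored keys in $B$, using $\mathbb E\sum_{x\in B}\rho(x)=O(n)$. There are at least $n-p$ stored keys. At most $\sigma$ of them lie outside $B$, and these have depth $O(p+\log n)$ by Corollary 3.6. In both cases,

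$$
\mathbb ED\le\log\log n+O\big(1+\sigma(p+\log n)/n\big).
$$

Since $p\log n\le p^2+\log^2n$, this proves parts 1 and 3.

*Part 2.* Whenever $p$ insertions have been invoked and have not yet moved, run the one with the largest key solo. After the last invocation and the solo run that follows it, the waiting keys are the $p-1$ smallest of all the keys $x_1<\dots<x_n$. Run their insertions through U2 in decreasing order of key, and stop.

Each of them splits the leftmost leaf. So for $1\le j<p$, every point of $[x_j,x_{j+1})$ gains at least $p-j$ levels. This interval contains one stored key, and it contains the query with probability $1/(n+1)$. The expected gain in $D$ is therefore at least $\binom p2/(n+1)$.

If $p\le n/2$, all leaves already had depth at least $\log\log n-O(1)$ by Lemma 4.4. If $p>n/2$, the gain alone is $\Omega(n)$, which suffices. ∎

## 6 Counting Before Updating

Both lower bounds rely on updates that take effect before they are counted. Simply counting first would endanger lock-freedom, since two threads could keep rebuilding the same subtree, each time invalidating the other's attempt. The variant in Figure 2 avoids this by letting every successful rebuild complete an update.

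```
update(key)
 V1  Walk as in U1. A deletion that does not find its key returns.
 V2  Increment the counter of every recorded node. Let v be the highest
     node at which this increment produced a value of at least m(v)/4.
 V3  If there is no such v, replace the leaf by DCSS.
     Return on success, and start again on failure.
 V4  Otherwise, try by DCSS to place above v a Rebuild node that
     carries this update. On failure, start again.
 V5  Call helpRebuild. If the parent of v still points to this
     Rebuild node, start again. Otherwise return.
```
**Figure 2.** The count-first variant. Step H2 now applies the carried update to the frozen keys before it builds the ideal tree. Lookups are unchanged.

**Theorem 6.1 (Count-first variant).** *For any number of threads, the variant is linearizable, its updates are lock-free, and its lookups are wait-free. In every reachable state with $n\ge4$ keys, its average depth is $O(\log\log n)$ and its height is $O(\log n)$.*

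*Proof.* A successful H3 replaces a frozen subtree by a search tree for the same interval, with one update applied to a key of that interval. So (F1)–(F4) continue to hold, with V4 in the role of U5, except that the set is now changed by V3 and H3.

*Linearizability.* We linearize an update at its successful V3, or at the successful H3 for the `Rebuild` node that carries it. After the owner's own H3, that node has either been replaced, or is held by a frozen parent and never will be. Step V5 distinguishes these two cases. So the update takes effect at most once, and it has done so when it returns from V3 or V5.

For lookups, and for deletions that return in V1, we claim that each visited node was reachable at some moment of the walk. Suppose this holds for an inner node $w$, and the walk reads a child pointer of $w$. If $w$ is still reachable, so is the node it points to. Otherwise $w$ was unlinked during the walk, and it was frozen before that. The pointer then had the same value just before the unlinking. The pointer in a `Rebuild` node is immutable, so the claim follows by induction. We linearize the operation at a moment when its leaf was reachable.

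*Depth.* An update below a reachable node $v$ takes effect through V3, or through the rebuilding of a proper descendant of $v$. In both cases, its last increment at $v$ produced a value below $m(v)/4$. So Lemma 3.4 holds with $\lambda=0$, and no node is stale. The proofs of Corollary 3.6 and Lemma 4.2 now give the two bounds.

*Progress.* Once a lookup has entered a root $v$, the inner nodes that it visits have distinct separators, as in Lemma 3.4(3). These come from at most $\frac54m(v)$ keys, so lookups are wait-free.

Suppose that threads keep taking steps in updates, but that from some time on no update returns. Then eventually no V3 or H3 succeeds, and the finite set of reachable inner nodes is fixed. Each of these nodes can be frozen once and can receive one `Rebuild` node. So eventually no reachable pointer changes and no further reachable node becomes frozen.

Every attempt is finite, so some update starts a new attempt after that. If its walk meets a `Rebuild` node, this is the highest one on the path. By (F4), the node that holds it is not frozen, so H3 succeeds. If the walk meets none, then no node on the path is frozen. In that case the update returns in V1, or its `DCSS` in V3 or V4 succeeds. Every case is a contradiction. ∎

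Failed attempts also advance the counters, so the variant may rebuild more often under contention. We make no claim about its amortized step complexity.

## 7 Related Work

The sequential interpolation search tree, with its square-root degrees and counter-based rebuilding, is due to Mehlhorn and Tsakalidis [3]. Their doubly-logarithmic bounds are for random updates. Slastin, Alistarh and Aksenov [4] extend this style of analysis to self-adjusting trees. Brown, Prokopec and Alistarh [1] introduced the C-IST, and its analysis appears in [2].

Theorem 5.2 replaces the term $p$ in the expected path length of [2] by $p^2/n$, and drops the assumption of an oblivious scheduler. The height argument in [2] attributes the extra nodes on a path to updates that have not yet incremented their counters. Lemma 4.6 shows that such nodes can remain after the increments, although the height bound itself holds (Corollary 3.6).

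The work closest to Section 5 concerns unbalanced binary search trees whose random insertions are reordered through a buffer of size $p$. Aspnes and Ruppert [5] bound the expected average depth by $O(\log n+p)$ for a comparison-based adversary. Giakkoupis and Woelfel [6] obtain $2\ln n+O(p)$ for an adversary that sees the values of the keys that have arrived. The rule of always releasing the largest waiting key, which we use in Theorem 5.2(2), comes from the height lower bound in [5]. In an unbalanced tree, the first $p$ keys stay at the top forever. Rebuilding erases this early damage, which is why the term is smaller for the C-IST.

The non-blocking chromatic tree of Brown, Ellen and Ruppert [7] has height $O(\log n+c)$, where $c$ is the number of updates currently in progress. Theorem 4.1 shows that the C-IST has no bound of this form, even for its average depth.

The induction in Lemma 3.8 is the classical argument for pebbling trees, familiar from register allocation [8]. The step specific to the C-IST is that threads with unfinished rebuilds act as pebbles.

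Section 6 also uses known ideas. Applying the triggering operation while a frozen part of a structure is replaced appears in the lock-free chunks of Braginsky and Petrank [9]. The linearization of lookups is a hindsight argument in the sense of O'Hearn et al. [10].

## 8 Conclusion

We determined how the number of threads affects the average depth of a C-IST. With arbitrary keys, it stays doubly logarithmic up to about $2^{\sqrt{\log5\cdot\log n}}$ threads. With random workloads and the worst scheduler, it does so up to $\Theta(\sqrt{n\log\log n})$ threads. Counting before updating removes the dependence on $p$.

Two questions remain. First, a schedule that fixes the order of thread steps in advance need not be blind, because running times depend on the keys. For such schedules we have Theorem 5.2(1), but we do not know whether it is tight when $p$ is much larger than $\sqrt n$. Second, the implementation in [1] uses an approximate counter at the root, which our analysis does not cover.
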